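# The Statistical Cost of Stochastic Trace Estimation in Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence-based generative models are trained with randomized trace estimators, whose variance is regarded as an obstacle to scaling models with optimal transport (OT) guarantees. We determine how much of this variance reaches the learned model. For flows that follow OT paths to a log-concave prior, maximum likelihood with a single Hutchinson probe is within a factor 3 of the Cramér–Rao bound in every dimension. It also satisfies the finite-sample oracle inequality of exact maximum likelihood, up to the logarithm of a condition number. For Schrödinger bridges with arbitrary policy networks, one probe per path gives a dimension-free learning rate. For general flows the opposite holds. With $n$ samples in dimension $D$ and $m\le D$ network evaluations per sample, the minimax squared error over all training algorithms can be of order $D/(mn)$, even when every Jacobian is symmetric, positive definite and well conditioned.

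## 1 Introduction

Continuous normalizing flows (Chen et al., 2018) and Schrödinger bridge (SB) models (Chen et al., 2022) are trained with losses that contain the divergence of a network. An exact divergence takes $D$ Jacobian-vector products, so it is usually replaced by the estimator of Hutchinson (1989), often with one probe (Grathwohl et al., 2019).

Liu et al. (2025) identified the variance of this estimator as a bottleneck for generative models with OT properties. They adapted Hutch++ (Meyer et al., 2021) to these models and, for positive semidefinite Jacobians, bounded the variance of the estimated log-likelihood.

Such bounds concern the value of the loss, whereas learning depends on its differences and gradients. They leave open the question that motivates variance reduction: how many probes per sample are needed to learn as well as with exact traces? We show that the answer ranges from one to order $D$, and that optimal transport places a model at the favorable end. Our contributions are threefold:

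- **OT flows need one probe.** We prove a dimension-free oracle inequality for training with Hutchinson's estimator (Theorem 5.3). The gradient covariance is at most $1+2/m$ times the Fisher information, and this constant is sharp (Theorem 5.4).
- **Bridges need one probe per path.** For every architecture and all marginals with finite second moments, the variance of a loss difference due to the probes is bounded by the excess risk, up to the logarithm of the time truncation (Theorem 5.7).
- **General flows need order $D$ evaluations per sample.** We prove matching minimax bounds that cover every black-box training algorithm, whether or not it estimates traces (Theorem 5.9).

## 2 Related Works

**Trace Estimation.** Query bounds are known for a fixed matrix (Wimmer et al., 2014; Meyer et al., 2021) and for changing matrices (Dharangutte and Musco, 2021; Woodruff et al., 2022; Matti et al., 2025). Jagwani et al. (2026) amortize the divergence for likelihood evaluation. Lower bounds for a trace do not imply lower bounds for learning, because errors can average out over samples and a learner may avoid traces altogether.

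**Statistical Efficiency.** The closest result is due to Stein et al. (2013). For Gaussian covariance models, they show that a symmetrized Hutchinson score equation loses at most a factor $1+1/m$. This corresponds to linear transport maps, while Theorem 5.4 treats nonlinear maps and the unmodified flow loss. Song et al. (2019) derive the asymptotic covariance of sliced score matching and observe that one probe often works. Huang et al. (2021) train convex potential flows with a Hutchinson gradient. We are not aware of earlier counterparts of Theorems 5.3, 5.7 or 5.9.

**Transport and Stochastic Analysis.** Theorem 5.3 combines the interpolation of transport maps (McCann, 1997) with the exponential-moment analysis of likelihood estimators (Barron and Cover, 1991; Zhang, 2006). Lemma 5.6 is a dimension-free relative of the estimate of Davie (2007), proved by a martingale argument in the spirit of Kipnis and Varadhan (1986). We also use the forward-backward decomposition of Lyons and Zheng (1988) and the median-of-means estimator of Lecué and Lerasle (2020).

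## 3 Preliminaries

### 3.1 Likelihood of a Neural ODE

Let $\dot z_t=f(t,z_t)$ carry a data point $z_0=x\in\mathbb R^D$ to the prior $q=e^{-V}$ at time 1. With $J_t=\nabla f(t,z_t)$, the model density satisfies

$$-\log p(x)=V(z_1)-\int_0^1\operatorname{Tr}J_t\,dt. \tag{1}$$

We assume that $V$ is smooth and convex. We write $h^2(p,p')=1-\int\sqrt{pp'}$ for the squared Hellinger distance. For a density $p$ and a vector field $w$, we put $\delta_pw=\operatorname{div}w+w\cdot\nabla\log p$.

### 3.2 Hutchinson Trace Estimator

For independent standard Gaussian probes $v_1,\dots,v_m$, let $H_m(A)=\frac1m\sum_i v_i^\top Av_i$. Then

$$\mathbb E H_m(A)=\operatorname{Tr}A,\qquad \operatorname{Var}H_m(A)\le\tfrac2m\|A\|_F^2, \tag{2}$$

with equality for symmetric $A$. Probes are independent across samples and shared by all candidate models. As in Grathwohl et al. (2019) and Liu et al. (2025), they are held fixed along each trajectory. We denote by $\ell_m$ the per-sample loss with $\operatorname{Tr}$ replaced by $H_m$.

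### 3.3 Likelihood of a Schrödinger Bridge

A *Schrödinger process* $(X_t)_{t\in[0,1]}$ has an endpoint law of the form $e^{-|x-y|^2/2}\mu(dx)\nu(dy)$ and is a Brownian bridge given its endpoints. We assume that the endpoints have finite second moments. Examples are Brownian noising of the data, the exact iterates of alternating SB training, and the bridge itself.

Such a process is a diffusion in both time directions (Léonard, 2014). Its forward drift $b$, backward drift $s^*$ and marginals $p_t$ are smooth for $0<t<1$, and $b+s^*=\nabla\log p_t$. Fix a truncation $\tau\in(0,1/2)$. A smooth backward policy $s$ has loss and excess risk

$$\ell_m(s)=\int_\tau^{1-\tau}\Big(\tfrac12|s|^2+b\cdot s+H_m(\nabla s)\Big)(t,X_t)\,dt,\qquad \mathcal E(s)=\tfrac12\|s-s^*\|^2,$$

where $\|u\|^2=\int_\tau^{1-\tau}\mathbb E|u(t,X_t)|^2dt$. Training the forward policy is the same problem with time reversed.

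## 4 The Cost of Trace Estimation in Generative Modeling

### 4.1 Training Along Optimal Transport Paths

Let $\mathcal C_\kappa$ be the set of $C^2$ potentials with $\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I$. The *OT flow* of $\varphi$ is $z_t=(1-t)x+t\nabla\varphi(x)$. It is the dynamic optimal transport from

$$p_\varphi=q(\nabla\varphi)\det\nabla^2\varphi$$

to $q$. Put $A=\nabla^2\varphi(x)$. Differentiating $f(t,z_t)=\nabla\varphi(x)-x$ gives

$$J_t=(A-I)\big(I+t(A-I)\big)^{-1},\qquad \int_0^1J_t\,dt=\log A.$$

With fixed probes, the loss (1) therefore becomes

$$\ell_m(\varphi)=V(\nabla\varphi(x))-H_m(\log A). \tag{3}$$

The average of two OT maps is again an OT map, so it defines a probability density. By strict concavity of $\log\det$, this density exceeds the geometric mean of the two original densities. We show that this gap absorbs the probe noise at every $x$.

### 4.2 Black-Box Training

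To compare with all other methods, we count evaluations of a model $f_\theta$. A *call* at $(\theta,t,x,v,v')$ returns

$$f_\theta(t,x),\qquad Jv,\qquad J^\top v,\qquad \nabla_x(v^\top Jv'),\qquad\text{where }J=\nabla_xf_\theta(t,x),$$

together with the $\theta$-derivatives of these vectors. This is what a constant number of automatic differentiation passes provides. A training algorithm sees the samples and accesses the model only through calls. It may randomize, choose calls adaptively at arbitrary points, and compute without limit between calls.

## 5 Theoretical Analysis

### 5.1 Preliminaries

We use two classical facts. The first follows from two integrations by parts.

**Lemma 5.1** (Bochner identity). *For a smooth positive density $p$ and a smooth compactly supported field $w$,*

$$\mathbb E_p(\delta_pw)^2=\mathbb E_p\operatorname{Tr}(\nabla w\nabla w)-\mathbb E_p\,w^\top(\nabla^2\log p)\,w.$$

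**Lemma 5.2** (Bhatia, 2007, Section 6.1). *For positive definite $A$ and $A_0$,*

$$\|\log A-\log A_0\|_F\le\|\log(A_0^{-1/2}AA_0^{-1/2})\|_F.$$

### 5.2 Error Analysis for Optimal Transport Flows

**Theorem 5.3.** *Draw $n$ independent samples from $p_0=p_{\varphi_0}$, where $\varphi_0\in\mathcal C_\kappa$. Let $\mathcal F\subset\mathcal C_\kappa$ be finite, and let $\hat L$ be the sum of the losses (3). If $\hat\varphi\in\mathcal F$ satisfies $\mathbb E[\hat L(\hat\varphi)-\min_{\mathcal F}\hat L]\le1$, then*

$$\mathbb E\,h^2(p_{\hat\varphi},p_0)\le\min_{\varphi\in\mathcal F}\mathrm{KL}(p_0\|p_\varphi)+\Big(1+\frac{16(1+\log\kappa)}m\Big)\frac{\log|\mathcal F|}n+\frac1n.$$

As $m\to\infty$, this is the classical bound for exact maximum likelihood. The price of using probes does not depend on $D$, and it requires no low-rank structure. At the level of gradients, the condition number disappears as well.

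**Theorem 5.4.** *Let $\varphi_\theta\in\mathcal C_\kappa$ be smooth in $(\theta,x)$, with finite Fisher information $\mathcal I(\theta)$. Assume that $\partial_\theta\nabla\varphi_\theta$ and $\partial_\theta\nabla^2\varphi_\theta$ are square integrable under $p_{\varphi_\theta}$. Then, for $x\sim p_{\varphi_\theta}$,*

$$\mathcal I(\theta)\preceq\operatorname{Cov}\big(\nabla_\theta\ell_m(\varphi_\theta)\big)\preceq\Big(1+\frac2m\Big)\mathcal I(\theta).$$

Under the usual conditions for asymptotic normality (van der Vaart, 1998, Chapter 5), the trained parameter therefore has asymptotic covariance at most $(1+2/m)\mathcal I^{-1}$.

Every gradient estimator that is unbiased given $x$ has covariance at least $\mathcal I$. At the true parameter, three samples with one probe each are thus at least as accurate as one sample with Hutch++, or with the exact trace.

The time integral is also cheap.

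**Proposition 5.5.** *For $\kappa\ge2$, there is a quadrature rule with $O(\log\kappa\cdot\log(nD\kappa))$ nodes such that the minimizer of the discretized loss satisfies the hypothesis of Theorem 5.3.*

### 5.3 Error Analysis for Schrödinger Bridges

For bridges, the Brownian path itself averages the probe noise.

**Lemma 5.6.** *Let $dX_t=b(t,X_t)dt+dW_t$ on $[t_0,t_1]$, where $b$ is smooth with bounded spatial derivatives of all positive orders. Suppose the marginals are smooth and positive, with $-\nabla^2\log p_t\preceq k_tI$ and $k_t\ge0$. Then every smooth scalar function $u$ satisfies*

$$\mathbb E\Big|\int_{t_0}^{t_1}\nabla u(t,X_t)\,dt\Big|^2\le4\Big(1+\int_{t_0}^{t_1}k_t\,dt\Big)\int_{t_0}^{t_1}\mathbb E\,u(t,X_t)^2\,dt.$$

The right side contains neither the dimension nor a derivative of $u$. Set

$$K=2\log\frac{1-\tau}\tau,\qquad C_m=4+\frac{8(1+K)}m.$$

**Theorem 5.7.** *Let $X$ be any Schrödinger process.*

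*(i) For a smooth field $u$ with $\|u\|<\infty$, put $Q(u)=\int_\tau^{1-\tau}|u(t,X_t)|^2dt$. Then*

$$\ell_m(s^*+u)-\ell_m(s^*)=\tfrac12Q(u)+Z(u),$$

*where $Z$ is linear in $u$, $\mathbb EZ(u)=0$, and $\mathbb EZ(u)^2\le C_m\|u\|^2$.*

*(ii) Let $\mathcal F$ be a finite set of smooth policies of finite excess risk, each satisfying $\operatorname{Var}Q(s-s^*)\le\Gamma\|s-s^*\|^4$. Split $n$ independent paths into an odd number $n_0\ge8\log(|\mathcal F|/\eta)$ of blocks of equal size at least $64\Gamma$. Let $\operatorname{med}(s,s')$ be the median of the block means of $\ell_m(s)-\ell_m(s')$, and let $\hat s\in\mathcal F$ minimize $\max_{s'\in\mathcal F}\operatorname{med}(s,s')$. With probability at least $1-\eta$,*

$$\mathcal E(\hat s)\le6\min_{s\in\mathcal F}\mathcal E(s)+64\,C_m\frac{n_0}n.$$

The moment condition in (ii) involves neither probes nor Jacobians. Applying (i) to $u=\partial_\theta s_\theta$ shows that, when $s_\theta=s^*$, the gradient covariance is at most $C_m$ times the Hessian of the risk, for every architecture.

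Theorem 5.7 uses the whole path. For diffusion models whose scores solve the heat flow, a single time point suffices. Let $\mu_\theta$ be probability measures on the ball of radius $R$, with densities that are smooth in $\theta$ and have bounded logarithmic $\theta$-derivatives. Put $s_\theta(t,\cdot)=\nabla\log(\mu_\theta*N(0,tI))$. Draw $t$ from a density $\pi$ on $[\tau,T]$, draw $X_t\sim\mu_{\theta^*}*N(0,tI)$, and use the weighted loss

$$\frac{\lambda(t)}{\pi(t)}\Big(\tfrac12|s_\theta|^2+H_m(\nabla s_\theta)\Big)(t,X_t).$$

Let $\Sigma_m$ be its gradient covariance at $\theta^*$, and let $\Sigma_\infty$ be the covariance with exact traces.

**Proposition 5.8.** *If $0<\tau\le2R^2<T$ and $\lambda^2/\pi$ is $C^1$ and nondecreasing, then*

$$\Sigma_m\preceq\Big(1+\frac4{m(1-2R^2/T)}\Big)\Sigma_\infty.$$

The data may be multimodal or supported on a manifold.

### 5.4 Lower Bound for General Flows

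One might expect the guarantees of Section 5.2 to hold whenever the Jacobians are positive definite, or to be recoverable by a better algorithm. Both expectations fail.

**Theorem 5.9.** *There are absolute constants $c,C>0$ such that, for every $D\ge C$, there is a class $\mathcal M_D$ of one-parameter models $(f_\theta)_{|\theta|\le D^{-C}}$ with standard Gaussian prior and the following properties.*

*(i) Each $f_\theta(t,\cdot)$ is a smooth gradient field with $\frac12I\preceq\nabla f_\theta\preceq4I$. The Fisher information at $\theta=0$ lies in $[c,C]$.*

*(ii) Let $D^{3C}\le n\le2^{D/5}$ and $1\le m\le D$. Over all algorithms that receive $n$ samples from $p_{\theta^*}$ and make at most $mn$ calls,*

$$c\,\frac D{mn}\le\inf_{\hat\theta}\ \sup_{f\in\mathcal M_D,\ |\theta^*|\le\sqrt{D/n}}\mathbb E(\hat\theta-\theta^*)^2\le C\,\frac D{mn}.$$

*(iii) In the setting of (ii), there is $\theta_1$ such that every algorithm choosing between the two candidates $0$ and $\theta_1$, one of which is true, has worst-case risk $\mathbb E\,h^2(p_{\hat\theta},p_{\theta^*})\ge cD/(mn)$.*

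Consider choosing between two well-conditioned flows, with $n$ a sufficiently large power of $D$. If both are OT flows, Theorem 5.3 and Proposition 5.5 give risk $O(1/n)$ with $O(\log D)$ calls per sample. Without that constraint, the same risk can require $\Omega(D)$ calls per sample, although the positive semidefiniteness assumed by Liu et al. (2025) holds.

## 6 Examples

**The variance of the loss can mislead.** For $\varphi_0=\kappa|x|^2/2$, the probes add variance $2D\log^2\kappa/m$ to (3). Theorem 5.3 is nevertheless dimension-free, because nearby models share this noise.

**The constant in Theorem 5.4 is sharp.** Take a standard Gaussian prior and $\varphi_\theta=|x|^2/2+\theta\omega^{-2}\cos(\omega x_1)$. At $\theta=0$, the Fisher information is $\mathbb E\cos^2(\omega x_1)+\omega^{-2}\mathbb E\sin^2(\omega x_1)$. The probes add $\frac2m\mathbb E\cos^2(\omega x_1)$. The ratio of gradient variance to information tends to $1+2/m$ as $\omega\to\infty$.

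**The logarithm in Theorem 5.7(i) is necessary.** Take the Brownian bridge from $0$ to $0$ and $u(t,x)=Bx/(t(1-t))$ with $B$ symmetric. Then $\int\nabla u\,dt=KB$ and $\|u\|^2=K\|B\|_F^2$. The probes contribute exactly $\frac{2K}m\|u\|^2$.

## 7 Conclusions

The cost of stochastic trace estimation depends on the structure of the generative model. Optimal transport flows and Schrödinger bridges can be learned at dimension-free rates with one probe. For general flows, the worst-case optimal strategy is to compute exact traces on a subsample. The scalability problem raised by Liu et al. (2025) is therefore real for free-form flows, and enforcing optimal transport exactly removes it.

---

# Supplementary Materials

## A Proofs for Theoretical Analysis

### A.1 Proof of Theorem 5.3

Fix $\varphi\in\mathcal F$. At a point $x$, let $A=\nabla^2\varphi$ and $A_0=\nabla^2\varphi_0$. Let $e^{r_1},\dots,e^{r_D}$ be the eigenvalues of $A_0^{-1/2}AA_0^{-1/2}$, so that $|r_j|\le2\log\kappa$. Put

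$$\rho=\log\frac{p_\varphi}{p_0},\qquad S=\sum_j\log\cosh\frac{r_j}2,\qquad h^2=h^2(p_\varphi,p_0).$$

**Step 1: the transport gap.** The midpoint $\bar\varphi=(\varphi+\varphi_0)/2$ lies in $\mathcal C_\kappa$. Its gradient is a diffeomorphism, so $p_{\bar\varphi}$ integrates to one. Log-concavity gives $q(\nabla\bar\varphi)\ge\sqrt{q(\nabla\varphi)q(\nabla\varphi_0)}$. Moreover,

$$\det\frac{A+A_0}2=\det A_0\prod_j\frac{1+e^{r_j}}2=\sqrt{\det A\det A_0}\;e^S.$$

Thus $p_{\bar\varphi}\ge\sqrt{p_\varphi p_0}\,e^S$. Under $x\sim p_0$ we obtain

$$\mathbb Ee^{\rho/2+S}\le1,\qquad\mathbb Ee^{\rho/2}=1-h^2. \tag{4}$$

**Step 2: the probe noise.** Let $M=\log A-\log A_0$. By (3),

$$\ell_m(\varphi_0)-\ell_m(\varphi)=\rho+\zeta,\qquad\zeta=H_m(M)-\operatorname{Tr}M.$$

For $y\ge0$ we have $\tanh y\ge y/(1+y)$, since this is equivalent to $e^{2y}\ge1+2y$. Integration gives $\log\cosh y\ge y^2/(2+2y)$. By Lemma 5.2,

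$$\|M\|_F^2\le\sum_jr_j^2\le8(1+\log\kappa)S.$$

Set $c=16(1+\log\kappa)/m$ and $\lambda=1/(2+c)$. Since $\|M\|_{\rm op}\le2\log\kappa$, we have $\lambda\|M\|_{\rm op}/m\le1/8$. A standard normal $g$ satisfies $\log\mathbb Ee^{y(g^2-1)}\le2y^2$ for $|y|\le1/4$. Diagonalizing $M$ therefore gives

$$\mathbb E[e^{\lambda\zeta}\mid x]\le\exp\big(2\lambda^2\|M\|_F^2/m\big)\le e^{c\lambda^2S}.$$

**Step 3: absorption.** Put $a_1=c\lambda^2$ and $a_2=2\lambda-c\lambda^2$. Then $a_1+a_2\le1$ and

$$a_2=\frac{4+c}{(2+c)^2}\ge\frac1{1+c}.$$

Hölder's inequality and (4) yield

$$\mathbb Ee^{\lambda(\rho+\zeta)}\le\mathbb E\big[(e^{\rho/2+S})^{a_1}(e^{\rho/2})^{a_2}\big]\le(1-h^2)^{a_2}\le e^{-h^2/(1+c)}.$$

**Step 4: summation over the class.** By independence of the samples,

$$\mathbb E\sum_{\varphi\in\mathcal F}\exp\Big(\lambda\big(\hat L(\varphi_0)-\hat L(\varphi)\big)+\frac{n\,h^2(p_\varphi,p_0)}{1+c}\Big)\le|\mathcal F|.$$

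Keep only the term $\varphi=\hat\varphi$ and apply Jensen's inequality:

$$\frac n{1+c}\,\mathbb Eh^2(p_{\hat\varphi},p_0)\le\log|\mathcal F|+\lambda\,\mathbb E\big[\hat L(\hat\varphi)-\hat L(\varphi_0)\big].$$

The last expectation is at most $1+n\min_{\mathcal F}\mathrm{KL}(p_0\|p_\varphi)$. Since $(1+c)\lambda\le1$, the theorem follows. ∎

### A.2 Proof of Theorem 5.4

Fix a parameter direction and denote derivatives in that direction by dots. Given $x$, the derivative of (3) has mean $-\dot p/p$ and variance $\frac2m\|E\|_F^2$, where $E$ is the derivative of $\log A$. This proves the lower bound. It remains to show that $\mathbb E\|E\|_F^2\le\mathbb E(\dot p/p)^2$.

In an eigenbasis of $A$, with eigenvalues $\lambda_i$,

$$E_{ij}=\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\dot A_{ij},$$

where the quotient is $1/\lambda_i$ if $\lambda_i=\lambda_j$. The logarithmic mean dominates the geometric mean, so

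$$\|E\|_F^2\le\sum_{i,j}\frac{\dot A_{ij}^2}{\lambda_i\lambda_j}=\operatorname{Tr}(\dot AA^{-1}\dot AA^{-1}). \tag{5}$$

Let $z=\nabla\varphi(x)$, which has law $q$, and define $w(z)=\nabla\dot\varphi(x)$. Then $\nabla w=\dot AA^{-1}$ and

$$\dot p/p=-\nabla V(z)\cdot w(z)+\operatorname{Tr}(\dot AA^{-1})=\delta_qw(z).$$

Apply Lemma 5.1 to $\chi(z/r)w(z)$, where $\chi$ is a smooth cutoff equal to one near the origin. The curvature term is nonnegative because $V$ is convex. Since $w$, $\nabla w$ and $\delta_qw$ lie in $L^2(q)$, letting $r\to\infty$ gives

$$\mathbb E\,\delta_qw=0,\qquad\mathbb E\operatorname{Tr}(\nabla w\nabla w)\le\mathbb E(\delta_qw)^2.$$

Together with (5), this completes the proof. ∎

### A.3 Proof of Proposition 5.5

The trajectory is straight, so one evaluation of $f(0,x)$ determines it. For an eigenvalue $\lambda\ne1$ of $A$, the corresponding eigenvalue of $J_t$ is $1/(t-t_\lambda)$. The pole $t_\lambda=1/(1-\lambda)$ is real and lies at distance at least $1/\kappa$ from $[0,1]$.

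Partition $[0,1]$ dyadically toward both endpoints into $O(\log\kappa)$ intervals, each no longer than its distance to any such pole. On an interval of length $l$, the Taylor series at the midpoint converges with ratio at most $1/3$. Its remainder after degree $2N-1$ is at most $9^{-N}/l$. The $N$-point Gauss rule therefore has error at most $2\cdot9^{-N}$ on that interval.

With $N=O(\log(nD\kappa))$, the composite rule approximates $\log A$ within $1/(2nD)$ in operator norm, uniformly in $x$ and $\varphi$. Since $\mathbb E|v|^2=D$, the expected uniform error in $\hat L$ is at most $1/2$. The expected suboptimality of the discretized minimizer is thus at most 1. ∎

### A.4 Proof of Lemma 5.6

By a spatial cutoff and Fatou's lemma, we may assume that $u$ has compact support. Define

$$Y_s=\int_s^{t_1}\nabla u(t,X_t)\,dt,\qquad M(s,x)=\mathbb E[Y_s\mid X_s=x],\qquad y^*=\sup_s\mathbb E|Y_s|^2<\infty.$$

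The field $M$ is smooth in $x$, is bounded with bounded gradient, and solves the backward Kolmogorov equation with source $\nabla u$. Itô's formula gives $Y_s=M(s,X_s)+\int_s^{t_1}\nabla M\,dW$. Hence

$$\mathbb E|Y_s|^2=\mathbb E|M(s,X_s)|^2+\int_s^{t_1}\mathbb E\|\nabla M\|_F^2\,dt.$$

Writing $K'=\int_{t_0}^{t_1}k_t\,dt$, we deduce

$$\int_{t_0}^{t_1}\big(\mathbb E\|\nabla M\|_F^2+k_t\,\mathbb E|M|^2\big)dt\le(1+K')y^*. \tag{6}$$

At each time $t$, integration by parts and Lemma 5.1 give

$$|\mathbb E\,\nabla u\cdot M|=|\mathbb E\,u\,\delta_{p_t}M|\le(\mathbb Eu^2)^{1/2}\big(\mathbb E\|\nabla M\|_F^2+k_t\,\mathbb E|M|^2\big)^{1/2}. \tag{7}$$

Here Lemma 5.1 is applied to cutoffs of $M$ that agree with $M$ on the support of $u$, and the cutoff is then removed.

Finally, $|Y_s|^2=2\int_s^{t_1}\nabla u(t,X_t)\cdot Y_t\,dt$. By the Markov property, $Y_t$ can be replaced by $M(t,X_t)$ under the expectation. Combining (6), (7) and Cauchy–Schwarz gives

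$$y^*\le2\Big(\int_{t_0}^{t_1}\mathbb Eu^2\,dt\Big)^{1/2}\big((1+K')y^*\big)^{1/2},$$

which is the claim. ∎

### A.5 Proof of Theorem 5.7

**(i)** All time integrals are over $[\tau,1-\tau]$. Expanding the square and using $b+s^*=\nabla\log p_t$ gives the decomposition, with

$$Z(u)=\int\delta_{p_t}u\,dt+\big(H_m(Y)-\operatorname{Tr}Y\big),\qquad Y=\int\nabla u(t,X_t)\,dt.$$

The Stratonovich integral of $u$ along $X$ equals

$$\int u\cdot dW+\int\big(b\cdot u+\tfrac12\operatorname{div}u\big)dt.$$

Along the reversed path it has the same form, with $s^*$ in place of $b$ and a backward Brownian motion in place of $W$. The two Stratonovich integrals sum to zero. Hence $-\int\delta_{p_t}u\,dt$ is a sum of two Itô integrals, each centered with variance $\|u\|^2$. Its second moment is at most $4\|u\|^2$.

Given $(X_0,X_1)$, the process is a Brownian bridge. Its drift is affine, and its marginals are Gaussian with covariance $t(1-t)I$. Lemma 5.6 applies with $k_t=1/(t(1-t))$, whose integral is $K$. Summing over the components of $u$ and averaging over the endpoints gives

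$$\mathbb E\|Y\|_F^2\le4(1+K)\|u\|^2.$$

The probe term is centered given the path, so it is uncorrelated with the first term. Now (2) proves (i).

**(ii)** Let $N=n/n_0$. By (i), the standard deviation $\sigma_s$ of $\ell_m(s)-\ell_m(s^*)$ is at most $\sqrt\Gamma\,\mathcal E(s)+\sqrt{2C_m\mathcal E(s)}$. Since $N\ge64\Gamma$,

$$2\sigma_s/\sqrt N\le\tfrac12\mathcal E(s)+8C_m/N.$$

Let $s^\circ$ minimize $\mathcal E$ over $\mathcal F$, and put $r=\frac32\mathcal E(s^\circ)+16C_m/N$. By Chebyshev's inequality, each block mean of $\ell_m(s)-\ell_m(s^\circ)$ is at least $\frac12\mathcal E(s)-r$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that

$$\operatorname{med}(s,s^\circ)\ge\tfrac12\mathcal E(s)-r\quad\text{for all }s\in\mathcal F$$

with probability at least $1-|\mathcal F|e^{-n_0/8}\ge1-\eta$. On this event, antisymmetry gives $\max_s\operatorname{med}(s^\circ,s)\le r$. Therefore $\frac12\mathcal E(\hat s)-r\le\operatorname{med}(\hat s,s^\circ)\le r$, and $\mathcal E(\hat s)\le4r$. ∎

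### A.6 Proof of Proposition 5.8

Fix a parameter direction, and let $\psi=\dot p_t/p_t$ and $u=\nabla\psi$. The function $\psi$ is the posterior mean of a bounded function of $X_0$. Since $X_0$ is bounded, the spatial derivatives of $\psi$ are bounded for $t\ge\tau$, which justifies the integrations by parts below. Define

$$a(t)=\mathbb E\|\nabla u\|_F^2,\quad d(t)=\mathbb E(\delta_{p_t}u)^2,\quad e(t)=\mathbb E|u|^2,\quad c(t)=\mathbb E\,u^\top(\nabla^2\log p_t)u.$$

With $w=\lambda^2/\pi$, the exact gradient has variance $\int wd$, and the probes add $\frac2m\int wa$.

Let $\mathcal D=\partial_t-\frac12\Delta-\nabla\log p_t\cdot\nabla$. Both $p_t$ and $\dot p_t$ solve the heat equation, so $\mathcal D\psi=0$. Consequently,

$$\mathcal Du=(\nabla^2\log p_t)u,\qquad\mathcal D|u|^2=2u^\top(\nabla^2\log p_t)u-\|\nabla u\|_F^2.$$

Since $\frac d{dt}\mathbb EF=\mathbb E\mathcal DF$, we get $e'=2c-a$. Lemma 5.1 gives $d=a-c$. Eliminating the curvature term yields

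$$a=2d+e'. \tag{8}$$

For $t\ge t_*:=2R^2$,

$$\nabla^2\log p_t=-\frac It+\frac{\operatorname{Cov}(X_0\mid X_t)}{t^2}\preceq-\frac I{2t}.$$

On $[t_*,T]$ we thus have $a\le d$ and $e'\le-e/t$. Together with (8), this gives

$$(T/t_*-1)\,e(T)\le e(t_*)-e(T)\le2\int_{t_*}^Td.$$

Let $\tilde w(t)=w(\min(t,t_*))$. Integrate (8) against this nondecreasing weight:

$$\int_\tau^T\tilde wa\le2\int_\tau^T\tilde wd+w(t_*)e(T)\le\frac2{1-t_*/T}\int_\tau^T\tilde wd.$$

The remainder $w-\tilde w$ is nonnegative and supported where $a\le d$. The same inequality therefore holds with $w$ in place of $\tilde w$. ∎

### A.7 Proof of Theorem 5.9

We hide the sign of each sample's score in the trace of its own random matrix. Throughout, $D$ is large, $\gamma$ is the standard Gaussian density, and implicit constants are absolute.

**Step 1: a field whose Gaussian divergence is a trace.** Let $k=\lfloor(D-1)/2\rfloor$ and write

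$$\xi=(y,r,z)\in\mathbb R^{D-k-1}\times\mathbb R\times\mathbb R^k.$$

The *cell* of $\xi$ is the orthant containing $y$. There are at least $2^k$ cells. A model in $\mathcal M_D$ is specified by one symmetric $k\times k$ matrix $B$ per cell, with $\|B\|_{\rm op}\le D$ and $\sigma:=\operatorname{Tr}B\in\{-1,1\}$. Below, $B$ and $\sigma$ always refer to the cell of the point under consideration.

Choose the following smooth functions.

- Let $\beta(y)=\prod_j\beta_0(y_j)$. Here $\beta_0$ is even, takes values in $[0,1]$, equals 1 for $1/D\le|y_j|\le D$, and vanishes unless $1/(2D)\le|y_j|\le2D$. Its $i$-th derivative is $O(D^i)$ for $i\le3$.
- Let $\chi(a)=\chi_0(a/k)$, where $\chi_0$ is a fixed $[0,1]$-valued function equal to 1 on $[0,2]$ and to 0 on $[4,\infty)$.
- Let $\omega\ne0$ be fixed and compactly supported, and put $\alpha(r)=\omega''(r)-r\omega'(r)$. Then $\alpha\not\equiv0$ and $\mathbb E_\gamma\alpha=0$.

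The function $g(\xi)=\beta(y)\alpha(r)\chi(|z|^2)$ is bounded and has Gaussian mean zero. Each of the events $\beta=1$ and $\chi=1$ has probability at least $1/2$. Hence $\mathcal I:=\mathbb E_\gamma g^2$ is bounded above and below by positive constants.

Put $\tilde\chi(a)=\chi(a)-(k+4-a)\chi'(a)-2a\chi''(a)$. With $\chi$ and $\tilde\chi$ evaluated at $|z|^2$, direct differentiation gives

$$\tfrac12(\Delta_z-z\cdot\nabla_z)\big(\chi\,z^\top Bz\big)=\chi\operatorname{Tr}B-\tilde\chi\,z^\top Bz.$$

Define

$$\Phi_2=\beta\,\omega\,\tilde\chi\;z^\top Bz,\qquad\Phi_3=\tfrac12\beta\,\alpha\,\chi\;z^\top Bz,\qquad w=(0,\partial_r\Phi_2,\nabla_z\Phi_3).$$

These are smooth across cells, because $\beta$ vanishes near the cell boundaries. The quadratic forms cancel in the Gaussian divergence:

$$\delta_\gamma w=\beta\alpha\tilde\chi\,z^\top Bz+\beta\alpha\big(\chi\operatorname{Tr}B-\tilde\chi\,z^\top Bz\big)=\sigma g. \tag{9}$$

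**Step 2: realization by gradient fields.** Let $\Lambda=\operatorname{diag}(I,2,3I)$ in the blocks $(y,r,z)$, and let $S_t=e^{(1-t)\Lambda}$. By linear independence, there are fixed smooth functions $a_2,a_3$ with

$$\int_0^1a_j(t)e^{2(1-t)i}\,dt=\mathbf 1\{i=j\},\qquad i=1,2,3.$$

Set $\Psi_t=a_2(t)\Phi_2+a_3(t)\Phi_3$, and define the model by

$$f_\theta(t,x)=\nabla_x\Big(\tfrac12x^\top\Lambda x+\theta\,\Psi_t(S_tx)\Big).$$

In the coordinates $\xi_t=S_tx_t$, the flow is $\dot\xi_t=\theta F_t(\xi_t)$ with $F_t=S_t^2\nabla\Psi_t$. By construction, $\int_0^1F_t\,dt=w$. We identify a data point $x$ with $\xi=S_0x$. By (1), its density relative to $\gamma$ is

$$R_\theta(\xi)=\exp\Big(\theta\int_0^1(\delta_\gamma F_t)(\xi_t)\,dt\Big).$$

The support radius of $\Psi_t$ and its derivatives up to order three are bounded by a fixed power of $D$. Hence (9) gives an absolute $C_1$ such that, uniformly over $\mathcal M_D$ and $\xi$,

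$$|R_\theta-1-\theta\sigma g|\le\theta^2D^{C_1},\qquad\tfrac12\le R_\theta\le2,\qquad\|\nabla f_\theta-\Lambda\|_{\rm op}\le\tfrac12 \tag{10}$$

whenever $|\theta|\le D^{-C_1-1}$. Take $C\ge C_1+1$. This proves (i), with Fisher information $\mathcal I$.

We record two further properties. The flow preserves each cell, so $R_\theta$ depends only on that cell's matrix and has conditional Gaussian mean one on the cell. Also, a call can be answered from three products with one matrix $B$, namely its products with the $z$-blocks of $x$, $v$ and $v'$. For the lower bound, we reveal these products to the algorithm.

**Step 3: the upper bound.** There are $t$ and $r$ with $a_2(t)\omega(r)+\frac12a_3(t)\alpha(r)\ne0$. At such a point, with $z=0$ and $\beta=1$, the $zz$-block of $\partial_\theta\nabla f_\theta$ is a known nonzero multiple of $B$. So $k$ calls determine $\sigma$ in any cell.

Do this for the first $n'=\min(n,\lfloor mn/k\rfloor)\ge mn/D$ samples, and return

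$$\hat\theta=\frac1{n'\mathcal I}\sum_{i\le n'}\sigma_i\,g(\xi_i).$$

Its variance is $O(1/n')$. By (10), its squared bias is $O(|\theta^*|^4D^{2C_1})=O(1/n)$. This proves the upper bound in (ii).

**Step 4: a random model.** Independently in each cell, draw a uniform sign $\sigma$ and a symmetric matrix $G$ with density proportional to $e^{-\operatorname{Tr}G^2/4}$. Set

$$B=G+\frac{\sigma-\operatorname{Tr}G}kI.$$

Call a cell *bad* if $\|B\|_{\rm op}>D$. By Gaussian concentration, this has probability $e^{-\Omega(D^2)}$. With probability $1-o(1)$ no cell is bad, and the model lies in $\mathcal M_D$. For the analysis, redefine the data density by $R_\theta=1$ on bad cells, and leave the calls unchanged.

Let $\theta_1^2=c_0D/(mn)$ for a small constant $c_0\le1$. Let $\mathcal T$ consist of the samples, the algorithm's random seed and all responses. Denote its laws under $\theta^*=0$ and $\theta^*=\theta_1$ by $P_0$ and $P_1$.

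Under both hypotheses, the samples' cells are independent, uniform and independent of the model. They are distinct except with probability at most $n^22^{-k}=o(1)$. From now on, condition on distinct cells.

Under $P_0$, the samples are independent of the matrices. Each response depends on one matrix, selected using the past. By induction on the calls, the matrices remain independent given $\mathcal T$. The responses do not depend on $\theta^*$ except through the samples, so

$$\frac{dP_1}{dP_0}=\prod_{i=1}^nL_i,\qquad L_i=\mathbb E_0[R_{\theta_1}(\xi_i)\mid\mathcal T].$$

We have $L_i\ge\frac12$ and $\mathbb E_0L_i=1$. The inequality $x-1-\log x\le(x-1)^2$ holds for $x\ge\frac12$. With $\hat\sigma_i=\mathbb E_0[\sigma_i\mid\mathcal T]$, (10) therefore gives

$$\mathrm{KL}(P_0\|P_1)\le\sum_i\mathbb E_0(L_i-1)^2\lesssim\theta_1^2\sum_i\Big(\mathbb E_0\hat\sigma_i^2+e^{-\Omega(D^2)}\Big)+n\theta_1^4D^{2C_1}. \tag{11}$$

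**Step 5: few calls reveal little about a sign.** Fix $i$, and stop the algorithm just before it would exceed $k/6$ calls to the cell of $\xi_i$. It has then seen at most $k/2$ products with that cell's matrix $B$. We may take the query vectors $q_1,q_2,\dots$ to be orthonormal.

We use the standard conditioning argument for adaptive queries to a Gaussian matrix (see, for example, Woodruff et al., 2022). Given $\sigma_i$, the matrix $B$ has the law of $G$ conditioned on its trace. Suppose $j$ products are known, and put $N=k-j$. By orthogonal invariance and induction, the compression of $B$ to the unqueried subspace is the same ensemble in dimension $N$, conditioned to have trace

$$\sigma_i-\sum_{l\le j}q_l^\top Bq_l.$$

In the next response, the new off-diagonal entries are standard normals, independent of $\sigma_i$ and of the diagonal entry. The diagonal entry is Gaussian with variance $2(1-1/N)$, and its means under the two signs differ by $2/N$. This response thus contributes $1/(N(N-1))$ to the KL divergence between the two signs. Responses from other cells contribute zero.

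Let $Q_\pm$ be the laws of the stopped transcript given $\sigma_i=\pm1$. The chain rule gives

$$\mathrm{KL}(Q_+\|Q_-)\le\sum_{N=k-\lfloor k/2\rfloor+1}^{k}\frac1{N(N-1)}\le\frac1k.$$

The posterior mean of $\sigma_i$ given the stopped transcript therefore has second moment

$$\int\frac{(dQ_+-dQ_-)^2}{2(dQ_++dQ_-)}\le\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\le\mathrm{KL}(Q_+\|Q_-)\le\frac1k.$$

This posterior mean equals $\hat\sigma_i$ unless the cell receives more than $k/6$ calls. In every run, at most $6mn/k$ cells do so. Hence

$$\sum_i\mathbb E_0\hat\sigma_i^2\le\frac{6mn}k+\frac nk\le\frac{7mn}k.$$

**Step 6: conclusion.** Insert this bound in (11). Since $n\ge D^{3C}$, we get $\mathrm{KL}(P_0\|P_1)\le O(c_0)+o(1)$, which is at most $1/8$ for small $c_0$ and large $D$. By Pinsker's inequality, every test has average error probability at least $3/8$.

Removing the conditioning on distinct cells and discarding models with a bad cell costs $o(1)$. So for every test there are a model in $\mathcal M_D$ and a value $\theta^*\in\{0,\theta_1\}$ on which it errs with probability at least $1/3$.

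Rounding $\hat\theta$ to the nearer candidate is such a test. Its failure implies $|\hat\theta-\theta^*|\ge\theta_1/2$, so the worst-case squared error is at least $\theta_1^2/12$. This proves the lower bound in (ii). Finally, (10) gives

$$h^2(p_0,p_{\theta_1})=\tfrac12\mathbb E_\gamma\big(\sqrt{R_{\theta_1}}-1\big)^2\gtrsim\theta_1^2$$

for every model in $\mathcal M_D$, which proves (iii). ∎

## B Limitations

Theorems 5.3 and 5.4 require every candidate to be an exact OT flow. They do not cover free-form networks that are only regularized toward optimality, and so they do not conflict with the experiments of Liu et al. (2025). Theorem 5.7 concerns the continuous-time loss and an exact Schrödinger forward process. For a learned forward drift, Lemma 5.6 controls the probe noise when its curvature hypothesis holds. The upper bounds are statistical and do not address nonconvex optimization. Theorem 5.9 is a worst-case black-box result, and it does not apply to architectures whose traces are available in closed form.
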